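# Accuracy Bounds for Differentially Private Load Monitoring: A Greedy Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise added to smart meter readings makes it harder to tell which appliances have switched. Wang, Zhang, Lu and Wu quantified this effect through lower and upper bounds on the accuracy of one-shot non-intrusive load monitoring (NILM) under differential privacy. We give a short, elementary proof of both inequalities with their original constants. Their decoder solves a fractional knapsack problem, so its output is explicit and no compressive sensing theorem is needed. The bounds are false in the unrestricted form in which they were stated. We therefore supply side conditions and show that none can be deleted. For the lower bound, once the unit of power and the parameter range are fixed, our condition is necessary and sufficient.

## I. Introduction

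A smart meter reports only the total demand of a household. Non-intrusive load monitoring (NILM) recovers the activity of individual appliances from this total, and with it the habits of the residents. Differential privacy (DP) offers protection by perturbing the readings. Choosing its parameter $\epsilon$ requires knowing how much inference accuracy survives the perturbation.

Wang *et al.* [1] address this question for a decoder based on $l_1$ minimization. Their main result, Theorems 3 and 4 of [1], bounds its expected one-shot accuracy from below and from above. This paper derives both bounds from one observation: with a single measurement, the decoder simply selects appliances in decreasing order of power.

### A. Related Works

NILM goes back to Hart [2], and the Laplace mechanism to Dwork *et al.* [3]. Dong *et al.* have bounded the success probability of arbitrary NILM algorithms by hypothesis testing [4]. Farokhi has bounded the error in estimating appliance start times by Fisher information [5]. These works measure performance differently, and we know of no proof of the bounds in [1] other than the argument given there.

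That argument relaxes a binary program twice, invokes the stable recovery theorem of Candès, Romberg and Tao [6] for the lower bound, and evaluates a separate truncated integral for each bound. It has three gaps:

- The recovery theorem needs restricted isometry constants below one. This is impossible here, because the only measurement row $\mathbf P$ annihilates the 2-sparse vector $(P_2,-P_1,0,\dots,0)$.
- The $l_1$ and $l_2$ errors are treated as equal.
- An error in power is treated as an error in appliance states.

We replace the recovery theorem by Dantzig's greedy rule [7], which we prove in a few lines. We keep three ideas from [1]: computing the law of the noise difference, capping the error at the number of appliances, and using Cauchy–Schwarz for the upper bound. Comparing the minimizer's norm with that of the ground truth is standard in compressive sensing [6]. Pairing a noise value with its negative is the usual symmetrization device.

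### B. Our Contributions

- *Elementary Proof:* Both bounds follow by averaging two deterministic inequalities, using a single integral formula.
- *Exact Condition for the Lower Bound:* We identify the constants for which it holds, give explicit admissible values, and improve its exponential term.
- *Limits of the Original Statements:* We do not prove the unrestricted statements. We refute them, with an example for each condition that we add.

Section II sets up the model and solves the decoder. Section III states the accuracy bounds, Section IV examines their conditions, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

This section recalls the one-shot model of [1] and then describes its decoder explicitly.

### A. Load Monitoring Model

A household has $N$ appliances with mean powers $\mathbf P=(P_1,\dots,P_N)$, labeled so that $P_1\ge\dots\ge P_N>0$. Fix two consecutive readings $y_{t-1},y_t$ and a tolerance $\delta>0$, and put $K=|y_t-y_{t-1}|$. The ground truth $\Delta^0\in\{0,1\}^N$ marks the appliances that switched, and satisfies
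$$|\Delta^0\cdot\mathbf P-K|\le\delta. \tag{1}$$
In [1] it is a sparsest such vector, but we need only (1). We write $x_+=\max(x,0)$ and
$$s=\|\Delta^0\|_0,\qquad w=\Delta^0\cdot\mathbf P,\qquad S=\sum\nolimits_iP_i,\qquad Q=\|\mathbf P\|_2 .$$

**Assumption 1.** (Sparsity) $s\le U$, where $1\le U\le N/2$.

**Assumption 2.** (Visibility) $P_N>2\delta$.

**Remark:** The first assumption is a weak form of the requirement $U\ll N$ in [1]. The second is the one-appliance case of the power concentration assumption of [1], whose other cases we do not use. Both are in force throughout.

### B. Greedy One-shot Inference

Given an observed jump $k\ge0$, the decoder solves
$$\min\ \|\Delta\|_1\quad\text{s.t.}\quad|\Delta\cdot\mathbf P-k|\le\delta,\quad\Delta\in[0,1]^N. \tag{2}$$
It then declares that appliance $i$ switched with probability $\Delta_i$. The constraint is strict in [1]. We close it so that the minimum is attained.

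For $0\le k\le S+\delta$, define the *greedy vector* $G(k)$ as follows. Start at zero and raise coordinates $1,2,\dots$ in turn, each up to $1$, until
$$G(k)\cdot\mathbf P=(k-\delta)_+ . \tag{3}$$

**Lemma 1.** Problem (2) is feasible exactly when $k\le S+\delta$. In that case $G(k)$ is a minimizer, and it is the only one if the powers are distinct. Moreover,
$$\|G(k)-G(k')\|_1\le\frac{|k-k'|}{P_N}\qquad(0\le k,k'\le S+\delta). \tag{4}$$

When powers coincide, we break ties by taking $G(k)$. By (1), $\Delta^0$ is feasible for $k=K$, so $\|G(K)\|_1\le s$. Hence the *noiseless error* satisfies
$$D_0:=\|G(K)-\Delta^0\|_1\le2s. \tag{5}$$
This estimate takes the place of the stable recovery theorem.

## III. NILM under DP

We first record the one fact needed about the noise, and then bound the accuracy.

### A. Revisit the Laplace Mechanism

As in [1], the two readings receive independent Laplace noises $n_{t-1},n_t$ of scale $\lambda=\delta/(2\epsilon)$. The decoder sees $k=|K+l|$, where $l=n_t-n_{t-1}$ if $y_t\ge y_{t-1}$, and $l=n_{t-1}-n_t$ otherwise.

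**Lemma 2.** The variable $l$ is symmetric, and for $r\ge0$,
$$H(r):=\mathbf E(|l|-r)_+=\frac{3\lambda+r}{2}\,e^{-r/\lambda}. \tag{6}$$

The accuracy $\alpha$ is the fraction of appliances classified correctly, averaged over the rounding. Rounding $\Delta$ misclassifies appliance $i$ with probability $|\Delta_i-\Delta_i^0|$. Thus
$$\alpha=1-\frac{D(l)}N,\qquad D(v)=\|G(|K+v|)-\Delta^0\|_1 .$$

No output is specified in [1] when (2) is infeasible. We then set $D(v)=N$, in line with the zero accuracy that the proofs in [1] assign to very large noise. Appendix F treats other conventions.

### B. Accuracy Bounds

Put $\kappa=P_N(N-s)/N$. The following two deterministic inequalities carry the whole argument.

**Proposition 1.** For every real $v$,
$$|D(v)-D_0|\le|v|/\kappa. \tag{7}$$
If $s\ge1$, then for every $v\ge0$,
$$Q\,\big(D(v)+D(-v)\big)\ge\max\big\{2\min(v,\delta),\ \min(v-2\delta,NQ)\big\}. \tag{8}$$

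Averaging (7) gives the lower bound. Inequality (9) below is that of [1, Theorem 3], where $C$ is written $C(\mathbf P)$.

**Theorem 1.** Let $C$ be real, and put
$$b=2\big(N-(2+C)\delta\big),\qquad A_1=2N-4\delta-2C\delta,\qquad B_1=3\delta .$$
Suppose that $\kappa\ge1$ and $b\ge0$. Then
$$\mathbf E[\alpha]\ge1-\frac{4C\delta\epsilon+8\delta\epsilon+3\delta}{4\epsilon N}+\frac{A_1\epsilon+B_1}{4\epsilon N}\,e^{-2\epsilon b/\delta} \tag{9}$$
holds for all $\epsilon>0$ if and only if $(2+C)\delta\ge D_0$. In particular, it holds whenever $(2+C)\delta\ge2U$. Under either condition, $e^{-2\epsilon b/\delta}$ can be improved to $e^{-\epsilon b/\delta}$.

**Remark:** The condition $\kappa\ge1$ concerns the unit of power, which matters because (9) adds powers to appliance counts. It is automatic when $\delta\ge1$, since our assumptions give $\kappa>\delta$. So in the range $b\ge0$:

- if $\delta\ge1$, then (9) holds with $C=2U-2$;
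- if $\delta\ge U$, then (9) holds with every $C\ge0$.

The second case includes the values $N=8$, $\delta=2$, $C=0.015$ used in [1], for up to two simultaneous switches. With no condition on the unit or on $b$, (5)–(7) give
$$\mathbf E[\alpha]\ge1-\frac{2s}{N}-\frac{3\delta}{4\epsilon P_N(N-s)} .$$

Averaging (8) gives the upper bound. Inequality (10) below is that of [1, Theorem 4].

**Theorem 2.** Suppose that at least one appliance switches. Put $m=NQ+2\delta$ and
$$A_2=4m^2-8\delta m-4mNQ,\qquad B_2=6\delta m-8\delta^2-4\delta NQ,\qquad C_2=3\delta^2 .$$
Then for all $\epsilon>0$,
$$\mathbf E[\alpha]\le1+\frac{A_2\epsilon^2+B_2\epsilon+C_2}{8\delta\epsilon NQ}\,e^{-2\epsilon m/\delta}-\frac{16\delta\epsilon^2+4\delta\epsilon+3\delta}{16\epsilon NQ}\,e^{-\epsilon}. \tag{10}$$

## IV. Case Studies

This section shows that the added conditions cannot be deleted. Each example can be built from arbitrarily many distinct powers in $[100,101]$, with $U\le8$ and $\delta\le1$, before any change of unit. The full power concentration assumption of [1] then holds, and there are no ties.

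### A. The Constant in the Lower Bound

*No constant depending only on $\mathbf P$ works for all $\delta$.* Let only appliance $N$ switch, with $K=P_N$. Every greedy vector has $G_1\ge G_N$, so its error is at least $G_1+(1-G_N)\ge1$. Hence $\mathbf E[\alpha]\le1-1/N$. But for any fixed real $C$ and fixed $\epsilon$, the right side of (9) tends to $1$ as $\delta\to0$.

*A Euclidean recovery guarantee does not suffice, even for fixed $\delta$.* Take $\delta=1$, $U=8$, $C=4$ and $N\ge16$. Every admissible ground truth satisfies $\|G(K)-\Delta^0\|_2\le\sqrt{D_0}\le C\delta$, which is the conclusion of [1, Theorem 1]. Now let the eight smallest appliances switch, with $K=w$. Since $G(K)$ is supported on the eight largest, $D_0\ge8>(2+C)\delta$. By Theorem 1, (9) fails for some $\epsilon$.

### B. The Unit and the Parameter Range

Take $s=1$, $N\ge3$ and $(2+C)\delta=2$, so that $b>0$ and $(2+C)\delta\ge D_0$. As $\epsilon\to0$, problem (2) is infeasible with probability tending to one. Fix $\epsilon$ with $\mathbf E[\alpha]<1-2/N$. Multiply the powers, the readings and $\delta$ by a factor tending to zero, keeping $(2+C)\delta=2$. The expected accuracy is unchanged, while the right side of (9) tends to $1-2/N$. So a condition on the unit is needed.

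If $(2+C)\delta=2N$ and $\epsilon=\delta/N$, the right side of (9) equals $(e^4-7)/4>1$. So the condition $b\ge0$ cannot be deleted either.

### C. The Upper Bound without a Switch

Take $s=0$ and $K=0$. Then $D(v)=0$ for $|v|\le\delta$, so the tail formula in Appendix B gives
$$1-\mathbf E[\alpha]\le\Pr(|l|>\delta)=(1+\epsilon)e^{-2\epsilon}.$$
Since $m>2\delta$, (10) would require $1-\mathbf E[\alpha]\ge\delta\epsilon e^{-\epsilon}/(NQ)-O(e^{-4\epsilon})$. This fails for large $\epsilon$.

## V. Conclusion

The one-shot bounds of [1] rest on two elementary facts. The greedy output moves at bounded speed as the reading changes, and opposite noise values cannot both leave it close to the truth when an appliance has switched.

The multi-shot extensions in [1] are outside the scope of this paper. They need reformulation first: the lower bound in [1, Theorem 5] exceeds one when there are at least two periods and the one-shot lower bound exceeds $1/N$.

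## Appendix

### A. Proof of Lemma 1

The product $\Delta\cdot\mathbf P$ ranges over $[0,S]$, which gives the feasibility criterion.

Write $G=G(k)$, and choose $j$ with $G_i=1$ for $i<j$ and $G_i=0$ for $i>j$. Any feasible $\Delta$ satisfies $(P_j-P_i)(\Delta_i-G_i)\ge0$ for every $i$. Summing over $i$ and using (3),
$$P_j\big(\|\Delta\|_1-\|G\|_1\big)\ge(\Delta-G)\cdot\mathbf P\ge0 .$$
So $G$ is a minimizer, and every minimizer has $\Delta\cdot\mathbf P=G\cdot\mathbf P$. For distinct powers, equality forces $\Delta_i=G_i$ for all $i\ne j$, and hence $\Delta=G$.

If $k\ge k'$, then $G(k)\ge G(k')$ in every coordinate. Therefore
$$P_N\|G(k)-G(k')\|_1\le\big(G(k)-G(k')\big)\cdot\mathbf P\le k-k' .\qquad\blacksquare$$

### B. Proof of Lemma 2

The density of $l$ at $v$ is
$$\frac1{4\lambda^2}\int_{\mathbb R}e^{-(|u|+|v-u|)/\lambda}\,du=\frac{\lambda+|v|}{4\lambda^2}\,e^{-|v|/\lambda}.$$
It is even, and it gives $\Pr(|l|>x)=\big(1+\frac{x}{2\lambda}\big)e^{-x/\lambda}$ for $x\ge0$. Integrating this over $x\ge r$ gives (6). $\blacksquare$

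### C. Proof for Proposition 1

*Inequality (7).* If (2) is feasible at $k=|K+v|$, apply (4) with $k'=K$, noting that $|k-K|\le|v|$ and $\kappa\le P_N$. Otherwise, by (1),
$$|v|>S+\delta-K\ge S-w\ge(N-s)P_N=\kappa N .$$
Then (7) holds because $D(v)$ and $D_0$ lie in $[0,N]$.

*Inequality (8).* Since $s\ge1$, we have $NQ\ge w\ge P_N>2\delta$. By (1), also $K>\delta$. The right side of (8) is at most $NQ$, so we may assume that (2) is feasible for both $v$ and $-v$.

Put $F_\pm=(|K\pm v|-\delta)_+$. By (3) and the inequality $|x\cdot\mathbf P|\le Q\|x\|_2\le Q\|x\|_1$, the left side of (8) is at least
$$|F_+-w|+|F_--w| .$$
The first term alone is at least $K+v-\delta-w\ge v-2\delta$. If $F_-=0$, the second term is $w>2\delta$. If $F_->0$, the sum is at least
$$F_+-F_-=K+v-|K-v|=2\min(v,K)\ge2\min(v,\delta).\qquad\blacksquare$$

### D. Proof for Theorem 1

Suppose $(2+C)\delta\ge D_0$, and put $r=b/2\ge0$. From (7), $\kappa\ge1$ and $D\le N$,
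$$N\alpha\ge(r-|l|)_+=r-|l|+(|l|-r)_+ .$$
Take expectations and apply Lemma 2:
$$N\,\mathbf E[\alpha]\ge r-H(0)+H(r)=N-(2+C)\delta-\frac{3\delta}{4\epsilon}+\frac{b\epsilon+3\delta}{4\epsilon}\,e^{-\epsilon b/\delta}.$$
Since $A_1=b\ge0$, this is (9) with the improved exponent, and it implies (9). By (5), the condition $(2+C)\delta\ge2U$ suffices.

Conversely, let $\epsilon\to\infty$ in (9). The left side tends to $1-D_0/N$ by (7), because $\mathbf E|l|\to0$. The right side tends to $1-(2+C)\delta/N$. Hence $(2+C)\delta\ge D_0$. $\blacksquare$

### E. Proof for Theorem 2

Since $m>4\delta$, the right side of (8) equals
$$2v-2(v-\delta)_++(v-4\delta)_+-(v-m)_+ .$$
Substitute $v=|l|$ and take expectations. By the symmetry of $l$,
$$NQ\,\big(1-\mathbf E[\alpha]\big)\ge H(0)-H(\delta)+\tfrac12H(4\delta)-\tfrac12H(m). \tag{11}$$

It remains to check that (11) is at least as strong as (10). Substituting $NQ=m-2\delta$ gives $A_2=0$ and $B_2=2\delta m$. So (10) reads
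$$NQ\,\big(1-\mathbf E[\alpha]\big)\ge\lambda\big(2\epsilon^2+\tfrac\epsilon2+\tfrac38\big)e^{-\epsilon}-\tfrac12H(m). \tag{12}$$
By (6), the right side of (11) minus that of (12) is $\lambda e^{-\epsilon}f(\epsilon)$, where
$$f(\epsilon)=3\sinh\epsilon-\epsilon e^{-\epsilon}+\big(\tfrac34+2\epsilon\big)e^{-7\epsilon}-2\epsilon^2-\tfrac\epsilon2-\tfrac38 .$$
We show that $f>0$, using $3\sinh\epsilon\ge3\epsilon+\epsilon^3/2$.

For $\epsilon\ge\frac12$, the bound $\epsilon e^{-\epsilon}\le1/e<3/8$ gives
$$2f(\epsilon)\ge\epsilon^3-4\epsilon^2+5\epsilon-\tfrac32=\big(\epsilon-\tfrac12\big)\Big(\big(\epsilon-\tfrac74\big)^2+\tfrac3{16}\Big)+\tfrac18>0 .$$

For $\epsilon\le\frac12$, the bounds $e^{-\epsilon}\le1-\epsilon+\epsilon^2/2$ and $\epsilon^2\le\epsilon/2$ give
$$f(\epsilon)\ge\epsilon+\tfrac34e^{-7\epsilon}-\tfrac38\ge\frac{1+\ln(21/4)}7-\frac38>0 .$$
Here the middle expression is smallest when $e^{7\epsilon}=21/4$, and $\ln(21/4)>1.65>13/8$. $\blacksquare$

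### F. Justification of the Conventions

The proofs above are complete. This part shows that the bounds also hold under other natural readings of the decoder.

*Ties.* By Appendix A, every minimizer has the same norm and the same product with $\mathbf P$ as the greedy vector. The proof of (8) uses only this product. By (4), the error of any minimizer is at most $s+\|G(|K+v|)\|_1\le2s+|v|/\kappa$. So for any measurable tie-breaking rule, Theorem 2 holds, and so does the case $(2+C)\delta\ge2U$ of Theorem 1.

*Infeasibility.* Any fallback output has error at most $N$, so the lower bounds hold for all of them. For the upper bound, consider the natural fallback of declaring that every appliance switched. Its error is $N-s$, and (8) remains true if $s\le N/3$.

Indeed, since $|K-v|\le K+v$, we need only treat the case where $v$ is infeasible. If $-v$ is also infeasible, the left side of (8) is $2(N-s)Q\ge NQ$. Otherwise,
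$$QD(v)=(N-s)Q\ge2sQ\ge2w>2\delta,\qquad QD(-v)\ge v-K-\delta-w\ge v-2\delta-2w,$$
and (8) follows. So Theorem 2 holds for this fallback as well.
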